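# Worst-Case Separation Rates of Normalised Kernel Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalised kernel pooling divides the statistic of each kernel by its estimated standard deviation under the alternative, and then takes a maximum or a soft maximum (fuse). We determine its worst-case separation rate in the kernel metric for the MMD, HSIC and KSD, using complete second-order U-statistics with bounded cores and a wild bootstrap. For sample size $N$, $K\ge2$ kernels, level $\alpha\le 1/10$ and a fixed power in $[1/2,1)$, the rate is of order $\min\{1,K/(\alpha\sqrt N)\}$, whereas unnormalised pooling achieves $\sqrt{\log(K/\alpha)/N}$. For the MMD, this loss already occurs in high dimension with Gaussian and Laplace kernels with scalar bandwidths. Adding a ridge $\eta\le 1/N$ to the variance restores the unnormalised rate once $\eta\ge\log(K/\alpha)/N^3$. For $\eta\le N^{-3}$, the rate is $\min\{1,K/(\alpha\sqrt N),\eta^{-1/6}/N\}$ up to logarithmic factors, so the exponent 3 is sharp. For these tests, this answers an open problem of Schrab (2025a).

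---

A kernel test can adapt to a finite collection $\mathcal K$ of $K$ kernels by pooling their statistics. Let $\mathrm{Kdisc}_k$ be the Maximum Mean Discrepancy (MMD), the Hilbert–Schmidt Independence Criterion (HSIC) or the Kernel Stein Discrepancy (KSD). Schrab (2025a) shows that unnormalised max and fuse pooling have power $1-\beta$ when

$$\max_{k\in\mathcal K}\mathrm{Kdisc}_k\ \gtrsim\ \sqrt{\frac{\max\{\log(1/\alpha),\log(1/\beta),\log K\}}{N}}.\tag{1}$$

The pooled tests recommended there are normalised, and their rates are the subject of the sixth open problem of that paper. We show that (1) does not extend to normalisation by the estimated standard deviation under the alternative. We find the rate that replaces it, and how much regularisation is needed to recover it (Table 1).

In Section 1, we define the tests and review earlier guarantees. In Section 2, we state three inequalities for self-normalised quadratic forms. In Section 3, we give upper and lower bounds in the kernel metric. In Section 4, we check that the regularised MMD test is adaptive in the $L^2$ metric. Open problems are listed in Section 5, and the proofs are in Appendix A.

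Throughout, $c$ and $C$ are positive universal constants which may change from line to line, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|$ for Hilbert and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

| Ridge | Worst-case separation rate | Status |
|---|---|---|
| $\eta=0$ | $\min\{1,\ K/(\alpha\sqrt N)\}$ | sharp up to constants |
| $0<\eta\le N^{-3}$ | $\min\{1,\ K/(\alpha\sqrt N),\ \eta^{-1/6}/N\}$ | sharp up to powers of $\log(NK/\alpha)$ |
| $\log(K/\alpha)N^{-3}\le\eta\le N^{-1}$ | $\sqrt{\log(K/\alpha)/N}$ | upper bound, same as (1) |

**Table 1.** Normalised max and fuse pooling in the setting of Section 1.1, for fixed $\beta$. The worst case is over distributions and over collections of $K$ kernels.

## 1 Normalised kernel pooling

### 1.1 Framework, bootstrap and level

**Cores.** We observe i.i.d. $Z_1,\dots,Z_N$. Each $k\in\mathcal K$ gives a measurable map $\Phi_k$ into a separable Hilbert space, with

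$$h_k(z,z')=\langle\Phi_k(z),\Phi_k(z')\rangle,\qquad\|\Phi_k\|\le2,\qquad\mathrm{Kdisc}_k=\|\mathbb E\,\Phi_k(Z)\|.\tag{2}$$

This covers the three testing frameworks.

- *Two-sample testing.* Here $Z=(X,Y)\sim P\otimes Q$ and $\Phi_k(Z)=k(X,\cdot)-k(Y,\cdot)$, with kernels bounded by 1.
- *Independence testing.* Here $Z$ consists of two independent observations $(X,Y)$ and $(X',Y')$. The elements of $\mathcal K$ are pairs $(k,\ell)$ of kernels bounded by 1, and $\Phi(Z)=\frac12\big(k(X,\cdot)-k(X',\cdot)\big)\otimes\big(\ell(Y,\cdot)-\ell(Y',\cdot)\big)$.
- *Goodness-of-fit testing.* Here $h_k$ is the Stein kernel, assumed to be bounded by 4.

**Normalised statistic.** For signs $\varepsilon\in\{\pm1\}^N$, let $r_i=\varepsilon_i\sum_{j\ne i}\varepsilon_jh_k(Z_i,Z_j)$ and

$$U_k(\varepsilon)=\frac{\sum_ir_i}{N(N-1)},\qquad\sigma_k^2(\varepsilon)=\frac4N\sum_{i=1}^N\Big(\frac{r_i}{N-1}-U_k\Big)^2,\qquad T_k(\varepsilon)=\frac{U_k}{\sqrt{\sigma_k^2+\eta}}.$$

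We set $0/0=0$, and otherwise $x/0=\pm\infty$ according to the sign of $x$. The quantity $\sigma_k^2$ is the usual row-mean estimate of the variance under the alternative (Sutherland et al., 2017; Liu et al., 2020; Schrab, 2025b, Section 4). Plain normalisation is the case $\eta=0$.

**Pooling.** The pooled statistic $T$ is either $\max_kT_k$ or the fuse statistic $\nu^{-1}\log\big(K^{-1}\sum_ke^{\nu T_k}\big)$. As in Schrab (2025a), we take $\nu\ge\max\{N,\log K\}$, so that in both cases

$$\max_kT_k-\sqrt{\log(K)/N}\ \le\ T\ \le\ \max_kT_k.\tag{3}$$

**Wild bootstrap.** Draw independent uniform sign vectors $\varepsilon^1,\dots,\varepsilon^B$. The test rejects when

$$1+\#\{b:T(\varepsilon^b)\ge T(\mathbf 1)\}\le\alpha(B+1).$$

For the MMD and HSIC, sign changes correspond to swaps which preserve the null distribution, so the test has non-asymptotic level $\alpha$. For the KSD, our results concern power only.

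**Standing assumptions.** We assume that $N,K\ge2$, $\alpha\le1/10$, $\beta\le1/2$, $B\ge6\log(2/\beta)/\alpha$ and $0\le\eta\le1/N$. Under the null, $\sigma_k^2$ is of order at most $1/N$, so a much larger ridge would switch the normalisation off.

### 1.2 Earlier guarantees

**Kernel selection.** Sutherland et al. (2017) and Liu et al. (2020) maximise this type of ratio on held-out data. The latter add a ridge, which is of order $N^{-1/3}$ in their uniform convergence analysis. The closest result to ours is that of Biggs et al. (2023, Theorem 3). They use a different, permutation-invariant normaliser, and obtain a logarithmic dependence on $K$ and $1/\alpha$ under an inverse moment assumption on it.

**Studentisation.** A Rademacher sum divided by the norm of its coefficients is always sub-Gaussian, which underlies the behaviour of Student's statistic under symmetry (Efron, 1969). Cross U-statistics reduce to this linear case by sample splitting (Kim and Ramdas, 2024; Shekhar et al., 2022). Tail bounds for studentised U-statistics are known in the non-degenerate case under moment conditions (Shao and Zhou, 2016; Leung and Shao, 2024). Wild bootstrap statistics are degenerate, and a uniform rate requires bounds which hold for every distribution.

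## 2 Self-normalised Rademacher chaos

Let $A$ be the matrix with entries $h_k(Z_i,Z_j)$ off the diagonal and zeros on it. Put $f=\varepsilon^\top A\varepsilon$ and $\tau^2=N(N-1)^2\eta$. Then

$$\sqrt N\,T_k(\varepsilon)=\frac{f}{\sqrt{4\|A\varepsilon\|^2-4f^2/N+\tau^2}}.\tag{4}$$

We therefore need to compare $\varepsilon^\top A\varepsilon$ with $\|A\varepsilon\|$ for uniform signs $\varepsilon$.

**The source of heavy tails.** The core $\mathbb 1\{z=z'\}-1/M$ on $\{1,\dots,M\}$ is positive semidefinite. If $M\gg N^2$, a uniform sample typically has no repeated value, and $A$ is a positive multiple of $I-\mathbf 1\mathbf 1^\top$. Normalisation removes the small factor $1/M$. For $\eta=0$, the ratio (4) is then close to $(1-G^2)/(2|G|)$, where $G=N^{-1/2}\sum_i\varepsilon_i$. For $1\ll t\ll\sqrt N$, this exceeds $t$ with probability of order $1/t$. Our first inequality shows that no matrix is worse.

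**Proposition 1 (any matrix).** *For every symmetric $A$ with zero diagonal and every $t>0$,*
$$\mathbb P\big(|\varepsilon^\top A\varepsilon|>t\|A\varepsilon\|\big)\le C/t.$$

**Exponential tails.** An additive term governed by the least eigenvalue removes the heavy upper tail.

**Proposition 2 (eigenvalues bounded below).** *If in addition $A\succeq-\kappa I$ with $\kappa\ge0$, then for $u\ge1$, with probability at least $1-Ce^{-u}$,*
$$\varepsilon^\top A\varepsilon\le C\big(\sqrt u\,\|A\varepsilon\|+\kappa u\big).$$

**Random samples.** If $A$ comes from an i.i.d. sample, a much smaller additive term suffices when $\|A\varepsilon\|$ is small.

**Proposition 3 (sampled cores).** *Let $A$ be built from an i.i.d. sample and a core $h$ of the form (2) with $|h|\le1$. Put $\delta=\|A\varepsilon\|+N^{-2}$. For $u\ge\log(eN)$, with probability at least $1-Ce^{-u}$ over the sample and the signs,*
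$$\varepsilon^\top A\varepsilon\le Cu^C\big(\delta+\delta^{2/3}\big).$$

The exponent $2/3$ can be seen in the example above. With $m$ points, $M\asymp m^2$ and balanced signs, we have $\varepsilon^\top A\varepsilon\asymp m^{-1}$ and $\|A\varepsilon\|\asymp m^{-3/2}$.

## 3 Uniform power against alternatives separated in kernel metric

Both theorems hold under the standing assumptions, for max and for fuse pooling.

**Theorem 4 (upper bounds).** *The test has power at least $1-\beta$ whenever*
$$\max_{k\in\mathcal K}\mathrm{Kdisc}_k\ \ge\ C\,\frac{t+\sqrt{\log(1/\beta)}}{\sqrt N},$$
*where $t$ may be any of the following:*

1. $t=K/\alpha$;
2. $t=\sqrt{\log(K/\alpha)}$, *provided that* $\eta\ge\log(K/\alpha)/N^3$;
3. $t=\log^C\!\big(NK/(\alpha\beta)\big)\max\{1,(\eta N^3)^{-1/6}\}$, *provided that* $\eta>0$.

**Theorem 5 (lower bound).** *With the convention $0^{-1/6}=\infty$, let*
$$t_*=\min\Big\{K/\alpha,\ \max\{1,(\eta N^3)^{-1/6}\},\ \sqrt N\Big\}.$$

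1. *In each of the three frameworks, there are $K$ kernels satisfying (2) and an alternative with $\max_k\mathrm{Kdisc}_k\ge c\,t_*/\sqrt N$ against which the power is at most $1/4$.*
2. *For the MMD with $\eta=0$, the collection can consist of one Laplace kernel $e^{-\|x-y\|_1/\lambda_0}$ and $K-1$ Gaussian kernels $e^{-\|x-y\|_2^2/(2\lambda_j^2)}$ on $\mathbb R^d$, for suitable $d$ and scalar bandwidths.*

**Consequences.** Since $\mathrm{Kdisc}_k\le2$, these theorems give Table 1. Without a ridge, any $K\ge\max\{2,\alpha\sqrt N\}$ allows a collection for which the test misses an alternative at constant separation. The unnormalised test with the same kernels still satisfies (1). For any fixed $\gamma>0$, a ridge $\eta=N^{-3-\gamma}$ still loses a power of $N$ on some collections of polynomial size.

**Scope of the lower bound.** The examples depend on $N$, as is usual for uniform rates. The Gaussian example has very large dimension and very small bandwidths. The theorem rules out a uniform guarantee such as (1), but does not say that the test fails on typical data.

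**Normalising under the null.** The loss comes from the dependence of $\sigma_k$ on the signs. Suppose that $\eta=0$ and that $\sigma_k$ is replaced by the root mean square of the off-diagonal core values. Inequality (5) below bounds the bootstrap quantile by $C\log(K/\alpha)/N$, while a positive observed ratio is at least $U_k/4$. The argument of Appendix A.5 then gives (1).

## 4 Uniform power against alternatives separated in L2 metric

Normalisation is meant to make statistics on different scales comparable. The ridge in Theorem 4.2 is small enough to preserve this benefit.

**Proposition 6.** *Consider the MMD test with Gaussian kernels of bandwidths $2^{-j}$, for $0\le j\le\lceil(2/d)\log_2N\rceil$, and with $\eta=\log(K/\alpha)/N^3$. Let $p,q$ be densities on $\mathbb R^d$ bounded by $M$, with $\int\|\xi\|^{2s}|\widehat{p-q}(\xi)|^2\,d\xi\le(2\pi)^d$ for some $s>0$. For $N\ge N_0$, the power is at least $1-\beta$ when*
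$$\|p-q\|_{L^2}\ge C_0\Big(\frac{\sqrt{\log\log N}}{N}\Big)^{2s/(4s+d)},$$
*where $N_0$ and $C_0$ depend only on $\alpha,\beta,s,d,M$.*

The factor $\sqrt{\log\log N}$ is the classical price of adaptation (Ingster, 2000). The aggregated rate in Schrab (2025a, Section 4.3) has $\log\log N$ in its place.

## 5 Open problems for future work

1. Remove the logarithmic gap between Theorems 4.3 and 5.
2. Determine the rate without a ridge for Gaussian kernels in fixed dimension.
3. Treat normalised mean pooling, incomplete designs, and the complete fourth-order HSIC statistic.

## A Proofs

Appendix A.1 lists the results we quote. Appendices A.2–A.4 prove the three inequalities, and Appendices A.5–A.7 prove the separation rates.

### A.1 Tools

Besides the Chernoff and McDiarmid inequalities, we use the following.

**Quadratic forms** (Rudelson and Vershynin, 2013). For symmetric $E$ and $u\ge1$, each of the following holds with probability at least $1-2e^{-u}$:
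$$|\varepsilon^\top E\varepsilon-\operatorname{tr}E|\lesssim\sqrt u\,\|E\|_F+u\|E\|,\qquad\big|\|E\varepsilon\|-\|E\|_F\big|\lesssim\sqrt u\,\|E\|.\tag{5}$$
Also, $\mathbb P(\varepsilon^\top E\varepsilon\le\operatorname{tr}E)\ge c$ (O'Donnell, 2014, Theorem 9.24).

**Convex distance** (Talagrand, 1995). For a closed convex set $\mathcal C$, we have $\mathbb P(\varepsilon\in\mathcal C)\,\mathbb P(\operatorname{dist}(\varepsilon,\mathcal C)\ge x)\le e^{-x^2/16}$.

**Bernstein's inequality for U-statistics** (Hoeffding, 1963). Let $g$ be symmetric with $|g|\le b$. With probability at least $1-2e^{-u}$, the sum $\sum_{i\ne j\le n}g(Z_i,Z_j)$ is within $C\big(n^{3/2}\sqrt{u\,\mathbb Eg^2}+nbu\big)$ of its mean.

**Suen's inequality** (Janson, 1998, Theorem 3). Consider indicators $I_e$ with a dependency graph $\sim$. Let $\mu=\sum_e\mathbb EI_e$, $\Delta=\sum_{\{e,e'\}:e\sim e'}\mathbb EI_eI_{e'}$ and $\delta_0=\max_e\sum_{e'\sim e}\mathbb EI_{e'}$. Then
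$$\mathbb P(\text{all }I_e=0)\le\exp\big(-\min\{\mu^2/(8\Delta),\ \mu/(6\delta_0),\ \mu/2\}\big).$$

**Column selection** (Deshpande et al., 2006). Let $A_p$ be a best rank-$p$ approximation of $A$. The orthogonal projection $P$ onto the span of some $p$ columns of $A$ satisfies $\|A-PA\|_F\le\sqrt{p+1}\,\|A-A_p\|_F$.

### A.2 Proof of Proposition 1

**Small balls.** We need a dimension-free Kolmogorov–Rogozin inequality (see Kanter, 1976). For Euclidean vectors $v_i,y$ and $R>0$,
$$\mathbb P\Big(\Big\|\sum_i\varepsilon_iv_i-y\Big\|\le R\Big)\lesssim\Big(\sum_i\min\{\|v_i\|^2/R^2,1\}\Big)^{-1/2}.\tag{6}$$

We include the proof, which follows the Fourier method of Esseen (1968). Take $R=1$, discard zero vectors, and put $b_i=\min\{\|v_i\|^2,1\}$ and $D=\sum_ib_i$. For a standard Gaussian vector $g$, the probability is at most
$$\sqrt e\;\mathbb E\,e^{-\|\sum_i\varepsilon_iv_i-y\|^2/2}\le\sqrt e\;\mathbb E\prod_i|\cos\langle g,v_i\rangle|\le\sqrt e\prod_i\big(\mathbb E|\cos\langle g,v_i\rangle|^{D/b_i}\big)^{b_i/D},$$
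by Hölder's inequality. The density of $\langle g,v_i\rangle$ modulo $\pi$ is at most $C/\sqrt{b_i}$, and $\int_{-\pi/2}^{\pi/2}\cos^px\,dx\le\sqrt{2\pi/p}$. Each expectation on the right is thus at most $C/\sqrt D$, which proves (6).

**Large columns.** We separate large and small coefficients, as Montgomery-Smith (1990) does for linear sums. Put $m=t^2/4$, which we may assume is at least 12. Let $a_i$ be the norm of column $i$ of $A$.

If at most $m$ columns are non-zero, Cauchy–Schwarz gives $|\varepsilon^\top A\varepsilon|\le\sqrt m\,\|A\varepsilon\|$, and we are done. Otherwise, choose $r>0$ such that the weights $b_i=\min\{a_i^2/r^2,1\}$ sum to $m$. The set $H=\{i:a_i>r\}$ satisfies $|H|\le m$ and $\sum_{i\notin H}a_i^2\le mr^2$. Since $\big|\sum_{i\in H}\varepsilon_i(A\varepsilon)_i\big|\le(t/2)\|A\varepsilon\|$, the event in the proposition implies
$$|g|>(t/2)\|A\varepsilon\|,\qquad\text{where }g=\sum_{i\notin H}\sum_jA_{ij}\varepsilon_i\varepsilon_j.$$

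**Small columns.** Partition all indices into three groups, each of weight at least $m/3-1\ge m/4$. Every pair $(i,j)$ misses some group. Assigning each term of $g$ to such a group gives $g=g_1+g_2+g_3$, where $g_s$ does not involve the signs in group $s$. The diagonal of $A$ vanishes, so $\mathbb Eg_s^2\le2mr^2$ and $\mathbb E|g_s|\le tr$.

Condition on the signs outside group $s$. By (6) applied to the columns in that group, the conditional probability that $\|A\varepsilon\|\le R$ is at most $C(1+R/r)/t$, for every $R\ge0$. Taking $R=6|g_s|/t$ gives
$$\mathbb P\big(|g_s|>(t/6)\|A\varepsilon\|\big)\le\frac Ct\Big(1+\frac{6\,\mathbb E|g_s|}{tr}\Big)\le\frac{7C}t.$$
Summing over $s$ completes the proof. ∎

### A.3 Proof of Proposition 2

Write $A=A_+-A_-$ for the positive and negative spectral parts. Then $\operatorname{tr}A_+=\operatorname{tr}A_-$, $\|A_\pm\varepsilon\|\le\|A\varepsilon\|$ and $\|A_-\|\le\kappa$.

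For $A_+$ we use a known self-normalisation argument for convex functions (see Adamczak and Strzelecki, 2019). The convex set $\{y:y^\top A_+y\le\operatorname{tr}A_+\}$ contains $\varepsilon$ with probability at least $c$. With probability at least $1-Ce^{-u}$, it therefore contains some $y$ with $\|\varepsilon-y\|\le4\sqrt u$. By convexity,
$$\varepsilon^\top A_+\varepsilon-\operatorname{tr}A_+\le2\langle A_+\varepsilon,\varepsilon-y\rangle\le8\sqrt u\,\|A\varepsilon\|.$$
For $A_-$, the two inequalities in (5) give
$$\operatorname{tr}A_--\varepsilon^\top A_-\varepsilon\lesssim\sqrt u\,\|A_-\|_F+\kappa u\lesssim\sqrt u\,\|A\varepsilon\|+\kappa u.$$
Add the two bounds. ∎

### A.4 Proof of Proposition 3

We first show that a sampled core cannot have a very negative average. The bound uses only the observed off-diagonal entries.

**Lemma 7.** *Let $g$ be a core of the form (2) with $|g|\le1$, and let $G$ be its zero-diagonal matrix on $n$ i.i.d. points. For $u\ge\log(en)$, with probability at least $1-Ce^{-u}$,*
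$$\sum_{i,j}G_{ij}\ge-Cu^2\big(\sqrt n\,\|G\|_F+1\big).$$

*Proof.* Assume $n\ge2$. Fix a dyadic $F\in[1/n,2n]$ and let $\Omega=\{\|G\|_F\le F\}$. By a union bound over $F$, it suffices to prove the inequality on $\Omega$, with $F$ in place of $\|G\|_F$, outside an event of probability $Ce^{-2u}$. Put $\psi=\min\{g^2/F^2,1\}$, so that $\sum_{i\ne j}\psi(Z_i,Z_j)\le1$ on $\Omega$.

Let $\mathcal T=\{z:(n-1)\mathbb E\psi(z,Z)\le24u\}$. Given $Z_i\notin\mathcal T$, row $i$ of $\psi$ sums to at most 1 with probability at most $e^{-3u}$. Hence, outside an event of probability $e^{-2u}$, the event $\Omega$ forces all points into $\mathcal T$. We may therefore replace $g$ by $g(z,z')\mathbb 1_{\mathcal T}(z)\mathbb 1_{\mathcal T}(z')$, which is again of the form (2). After this, $(n-1)\mathbb E\psi(z,Z)\le24u$ for every $z$.

Given the sample, join each pair $i<j$ independently with probability $\psi(Z_i,Z_j)$. On $\Omega$, no edge appears with probability at least $1/2$. Apply Suen's inequality, with two pairs adjacent when they share an index. We have $\mu=\binom n2\mathbb E\psi$, $\Delta\le24u\mu$ and $\delta_0\le48u$, so $\mathbb P(\Omega)\le2e^{-\mu/(288u)}$. We may thus assume that $n^2\mathbb E\psi\lesssim u^2$.

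Let $\tilde g=g\,\mathbb 1\{|g|\le F/\sqrt n\}$. Then $|g-\tilde g|\le(\sqrt nF+1)\psi$ and $\tilde g^2\le F^2\psi$. Since $\mathbb Eg\ge0$, the mean of $\sum_{i\ne j}\tilde g(Z_i,Z_j)$ is at least $-Cu^2(\sqrt nF+1)$. By Bernstein's inequality, its deviation is at most $Cu^{3/2}\sqrt nF$, with probability at least $1-2e^{-2u}$. On $\Omega$, replacing $\tilde g$ by $g$ changes the sum by at most $\sqrt nF+1$. ∎

We now prove the proposition. Write $x\lessapprox y$ for $x\le Cu^Cy$. All exceptional events below have probability at most $Ce^{-u}$.

**Reduction to a trace.** Let $p=\lceil C_1u\rceil$ with $C_1$ large. If $p\ge N$, Cauchy–Schwarz suffices. Otherwise, order the eigenvalues $\lambda_i$ of $A$ by decreasing modulus. Let $\Pi$ project onto the first $p$ eigenvectors, and put $A_p=\Pi A$ and $E=A-A_p$. By (5) and $\operatorname{tr}A=0$,
$$\varepsilon^\top A\varepsilon=\langle\Pi\varepsilon,A\varepsilon\rangle+\varepsilon^\top E\varepsilon\le C\sqrt u\,\|A\varepsilon\|-\operatorname{tr}A_p+Cu\|E\|_F.$$

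Let $A'$ have the same eigenvectors as $A$, with eigenvalues $\min\{|\lambda_i|,|\lambda_p|\}$. Since $\|A'\|_F\ge\sqrt p\,\|A'\|$, inequality (5) also gives
$$\|A\varepsilon\|\ge\|A'\varepsilon\|\ge\|A'\|_F/2\ge\|E\|_F/2.$$

Choose a set $I$ of $p$ columns by column selection, and put $R=PAP$ and $\omega=\|A-R\|_F+N^{-2}$. Then $\|A-R\|_F\le2\sqrt{p+1}\,\|E\|_F$, so $\omega\lessapprox\delta$. Also $|\operatorname{tr}R-\operatorname{tr}A_p|\le\sqrt{2p}\,\|R-A_p\|_F\lessapprox\delta$. It remains to prove
$$-\operatorname{tr}R\lessapprox\omega+\omega^{2/3}.\tag{7}$$

Set $x(z)=(h(z,Z_j))_{j\in I}$. For $i,j\notin I$, we have $R_{ij}=x(Z_i)^\top\Sigma\,x(Z_j)$, where $\Sigma$ is a symmetric $p\times p$ matrix.

**A uniform version of Lemma 7.** Put $s=\lceil4\log_2N\rceil+1$, $H=2p\sqrt{8s}$ and $q=\lceil12pH\rceil$. Call a set $\{z:\pi(x(z))\le0\}$ a *quadric* if $\pi$ is a polynomial of degree at most 2. Consider an intersection $\mathcal S$ of at most $s+1$ quadrics, and a weight
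$$w=q^{-1}\sum_{b=1}^{2q}\mathbb 1_{\mathcal Q_b}-1,$$
where the $\mathcal Q_b$ are quadrics. Note that $|w|\le1$. We claim that, simultaneously for all $I$, $\mathcal S$ and $w$, the set $S=\{i\notin I:Z_i\in\mathcal S\}$ satisfies
$$-\sum_{i,j\in S}w(Z_i)w(Z_j)A_{ij}\lessapprox\sqrt{|S|}\,\|A_{SS}\|_F+1.\tag{8}$$

We use sample compression (Littlestone and Warmuth, 1986). A quadric is a half-space in the at most $(p+1)^2$ monomials of $x$. On the sample it is either trivial or reproduced by the maximum-margin separator. This separator bisects the closest points of two convex hulls, so by Carathéodory's theorem it is determined by $O(p^2)$ sample points. Hence $(\mathcal S,w)$ agrees on the sample with a pair reconstructed from a labelled list of $O(qp^2)$ indices, including $I$. There are at most $\exp(Cu^C)$ such lists.

Fix a list. Condition on the listed observations, and on which other observations fall in the reconstructed set $\mathcal S$. Those that do are conditionally i.i.d. Apply Lemma 7 to them, with core $w(z)w(z')h(z,z')$ and with $Cu^C$ in place of $u$, and take a union bound over lists. Restoring the listed indices changes the sum by at most $C\sqrt{qp^2|S|}\,\|A_{SS}\|_F$. This proves (8).

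**Negative diagonal entries.** For $a\in\{N^{-3},2N^{-3},4N^{-3},\dots\}$ with $a\le N$, let $S_0=\{i\notin I:R_{ii}\le-a\}$ and $n=n(a)=|S_0|$. We have $\|R\|_F\le N$ and $\sum_iR_{ii}^2\le\omega^2$. Therefore
$$na\le\sqrt n\,\omega,\qquad-\operatorname{tr}R\le\sqrt p\,\omega+N^{-2}+2\sum_aa\,n(a).\tag{9}$$
It suffices to show, for each $a$ with $n\ge1$, that
$$na\lessapprox\omega+1/n.\tag{10}$$
Indeed, using the first bound in (9) when $n\le\omega^{-2/3}$, and (10) otherwise, gives $na\lessapprox\omega+\omega^{2/3}$. Summing over the $O(\log N)$ values of $a$ gives (7).

**Trimming.** We remove large rows, in the spirit of Dunagan and Vempala (2004). For $0\le j\le s$, put $F_j=\|R_{S_jS_j}\|_F$. Here $S_{j+1}$ is obtained from $S_j$ by deleting the indices whose row in $R_{S_jS_j}$ has squared norm above $2sF_j^2/n$.

Each step intersects with a quadric and deletes at most $n/(2s)$ indices. Thus $|S_j|\ge n/2$ and $N^{-3}\le F_j\le N$ for $j\le s$. Since $2^s>N^4$, some $j<s$ has $F_{j+1}\ge F_j/2$. Put $S=S_{j+1}$ and $F=F_{j+1}$. Every row of $R_{SS}$ has norm at most $F\sqrt{8s/n}$.

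**Testing the least eigenvector.** The matrix $R_{SS}$ has rank at most $p$ and trace at most $-na/2$. Its least eigenvalue $-\kappa$ therefore satisfies
$$\kappa\ge\max\{F,na\}/(2p).$$
Let $v$ be a corresponding unit eigenvector. From $v=-R_{SS}v/\kappa$, we see that $|v_i|\le H/\sqrt n$ and that $v_i$ is a linear function of $x(Z_i)$.

Round the entries of $w^0=\sqrt n\,v/H$ down to multiples of $1/q$. The result $w$ is a weight allowed in (8), and $\|w-w^0\|\le\|w^0\|/(12p)$. As $\|R_{SS}\|\le2p\kappa$, it follows that
$$w^\top A_{SS}w\le w^\top R_{SS}w+n\omega\le-\frac{n\kappa}{2H^2}+n\omega.$$
Combining this with (8) and $\|A_{SS}\|_F\le2p\kappa+\omega$ yields
$$\kappa\lessapprox\kappa/\sqrt n+\omega+1/n.$$
If $n$ exceeds a suitable $Cu^C$, the first term can be absorbed, and (10) follows from $na\le2p\kappa$. Otherwise (10) follows from $na\le\sqrt n\,\omega$. ∎

### A.5 Proof of kernel separation (Theorem 4)

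Let $t'=C't$ for a large constant $C'$. Since $\mathrm{Kdisc}_k\le2$, the hypothesis of the theorem, with $C$ large, implies $t'\le\sqrt N/4$.

**Quantile bound.** Put $D^2=4\|A\varepsilon\|^2+\tau^2$. If $f\le t'D$, then (4) gives $\sqrt N\,T_k\le2t'$. We claim that, with probability at least $1-\beta/4$ over the data,
$$\mathbb P_\varepsilon\big(T(\varepsilon)>2t'/\sqrt N\big)\le\alpha/8.\tag{11}$$

- In case 1, use Proposition 1 and a union bound over $\mathcal K$.
- In case 2, use Proposition 2 with $\kappa=4$ and $u\asymp\log(K/\alpha)$. Here $\tau\gtrsim\sqrt u$, so its bound is at most $C\sqrt u\,D$.
- In case 3, $t'\le\sqrt N/4$ forces $\tau\ge N^{-2}$. Apply Proposition 3 to $h_k/4$ with $u\asymp\log(NK/(\alpha\beta))$. It gives $f\le Cu^CD(1+\tau^{-1/3})$ for all $k$, outside an event of joint probability $\alpha\beta/32$. Markov's inequality then gives (11).

In the first two cases, (11) holds for every dataset.

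**Statistic concentration.** Let $k$ maximise $\mathrm{Kdisc}_k$, and put $x=N^{-1/2}\|\sum_i\Phi_k(Z_i)\|$. By McDiarmid's inequality, with probability at least $1-\beta/4$,
$$x\ge\sqrt N\,\mathrm{Kdisc}_k-C\sqrt{\log(4/\beta)}\ge\sqrt N\,\mathrm{Kdisc}_k/2\ge3.$$
At $\varepsilon=\mathbf 1$, we have $f\ge Nx^2-4N\ge Nx^2/2$. Also $|r_i|\le2\sqrt Nx+4$, so $\|A\mathbf 1\|\le3Nx$. As $\tau\le N$, equation (4) gives $\sqrt N\,T_k(\mathbf 1)\ge x/14$. In all three cases $t\ge\sqrt{\log K}$, so (3) gives $T(\mathbf 1)>2t'/\sqrt N$.

**Finite bootstrap.** On these events, the number of $b$ with $T(\varepsilon^b)\ge T(\mathbf 1)$ is dominated by $\mathrm{Bin}(B,\alpha/8)$. It exceeds $\alpha B/2$ with probability at most $(e/4)^{\alpha B/2}\le\beta/2$. Otherwise the test rejects, because $\alpha B\ge2$. ∎

### A.6 Proof of the lower bound (Theorem 5)

Write $t=t_*$. We first assume that $t\ge t_0$, for a large universal constant $t_0$. Then $\tau\le t^{-3}$. Put
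$$m=t^2/4,\qquad L=\min\{K-1,\lfloor t\rfloor\},\qquad\rho=c_2t/\sqrt N,$$
where $c_2\le1/20$ is chosen below. Since $t\le K/\alpha$, we have $L/\sqrt m\ge\alpha$.

One kernel $k_0$ carries the signal. The others are assigned levels $l(k)\in\{1,\dots,L\}$ as evenly as possible, so that each level receives at least $K/(4L)$ kernels.

**A common model.** Suppose that each $Z_i$ determines $\zeta_i\in\{-1,0,1\}$ and a type $J_i\in\{1,\dots,L,\infty\}$, with
$$\mathbb E\zeta_i=\rho,\qquad\mathbb P(\zeta_i\ne0)\ge1/2,\qquad\mathbb P(J_i=l)=m/(NL)\quad(l\le L).$$
Suppose also that, with probability at least $0.99$, for all $i\ne j$ and $k\ne k_0$,
$$h_{k_0}(Z_i,Z_j)=b\,\zeta_i\zeta_j,\qquad h_k(Z_i,Z_j)=-a_k\,\mathbb 1\{J_i\le l(k)\}\,\mathbb 1\{J_j\le l(k)\},\tag{12}$$
where $b>0$ and $a_k\ge t^{-4}/200$. We show that the power is at most $1/4$, and then realise this model in each framework.

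We have $m/L\ge t/4$ and $N\ge t^2$. By the Chernoff and Chebyshev inequalities, the following hold together with (12), with probability at least $0.95$:

- each finite type occurs between $0.9m/L$ and $1.1m/L$ times;
- each of the values $\zeta=\pm1$ occurs at least $N/5$ times;
- the sum $S=\sum_i\zeta_i$ satisfies $|S|\le N\rho+10\sqrt N$.

Fix such a dataset.

**The observed statistic is small.** For $k\ne k_0$, we have $U_k(\mathbf 1)<0$. For $k_0$, we have $r_i=b(\zeta_iS-\zeta_i^2)$. Its values at $\zeta_i=\pm1$ differ by $2b|S|$, so $\sigma_{k_0}\ge b|S|/(N-1)$. Since $U_{k_0}<bS^2/(N(N-1))$, we get
$$\sqrt N\,T(\mathbf 1)\le|S|/\sqrt N\le c_2t+10.\tag{13}$$

**Bootstrapped statistics are large near zeros of a random walk.** Let $n_l=\#\{i:J_i\le l\}$ and $W_l=\sum_{i:J_i\le l}\varepsilon_i$. For $l>L/4$, we have $0.22m\le n_l\le1.1m$. A kernel of level $l$ has
$$f=a_k(n_l-W_l^2),\qquad\|A\varepsilon\|\le a_k\sqrt{n_l}\,(|W_l|+1).$$
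If $l>L/4$ and $|W_l|\le20$, then (4) gives, for every kernel of that level,
$$\sqrt N\,T_k(\varepsilon)\ge\frac{0.22m-400}{42\sqrt{1.1m}+200t}\ge c_1t.$$
For either pooling function, it follows that $\sqrt N\,T(\varepsilon)\ge c_1t-\log(4t)$. Take $c_2=\min\{c_1/2,1/20\}$. For $t_0$ large, this is strictly greater than the bound in (13).

**Such zeros are frequent.** Let $V$ count the levels $l\in(L/4,L]$ with $|W_l|\le20$, and put $y=L/\sqrt m\ge\alpha$. The window $[-20,20]$ contains 20 or 21 integers of each parity. By Stirling's formula, each of these levels is counted with probability at least $15/\sqrt m$. Hence $\mathbb E_\varepsilon V\ge11y$.

A sum of $n$ signs falls in any given interval of length 40 with probability at most $21\sqrt{2/(\pi n)}\le17/\sqrt n$. Given the walk up to the first counted level, the expected number of later counted levels is therefore at most
$$\sum_{j=1}^L\frac{17}{\sqrt{0.9jm/L}}\le36y.$$
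Consequently, since $\alpha\le1/10$,
$$\mathbb P_\varepsilon(V\ge1)\ge\frac{11y}{1+36y}\ge\frac{11\alpha}{1+36\alpha}\ge2\alpha.$$
Rejection requires at most $\alpha B$ bootstrap draws with $V\ge1$. This has probability at most $e^{-\alpha B/4}\le e^{-2}$. The power is thus at most $0.05+e^{-2}<1/4$.

**MMD two-sample testing.** Let $M=\lceil100m^2\rceil$. Under $P$, let $X=(\zeta,J,I)$ have independent components. Here $\zeta\in\{\pm1\}$ has mean $\rho$, the type $J$ is as above, and $I$ is uniform on $\{1,\dots,M\}$. For distinct $\theta_k\in[1/2,1]$, use the kernels with feature maps
$$\varphi_{k_0}(X)=\zeta,\qquad\varphi_k(X)=\theta_k\,\mathbb 1\{J\le l(k)\}\,\big(e_I-M^{-1}\mathbf 1\big)\in\mathbb R^M,$$
where $e_I$ is a standard basis vector. Let $Q$ be the point mass at an extra point where all features vanish.

The probability that two observations of finite type share an index $I$ is at most $m^2/M\le0.01$. Otherwise (12) holds with $b=1$ and $a_k=\theta_k^2/M\ge t^{-4}/28$. Finally, $\mathrm{MMD}_{k_0}=\rho$.

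**HSIC independence testing.** Let $P'$ be $P$ with $\rho$ and the probabilities of the finite types doubled. Let $Y$ be uniform on $\{0,1\}$, with $\ell(y,y')=yy'$. Draw $X\sim P'$ if $Y=1$, and $X\sim Q$ if $Y=0$.

With probability $1/2$ all the $\Phi_k(Z)$ vanish, in which case we set $\zeta=0$ and $J=\infty$. Otherwise they equal $\frac12\varphi_k$ evaluated at a single draw from $P'$. The model holds with $b$ and $a_k$ divided by 4, and $\mathrm{HSIC}_{k_0,\ell}=\rho/2$.

**KSD goodness-of-fit testing.** Let the model distribution be standard normal, with density $\phi$. Assign disjoint compact intervals in $(0,\infty)$ to the atoms of $P$. The data distribution spreads the mass of each atom uniformly over its interval.

Choose smooth, odd, compactly supported maps $g_k$ of norm at most 1, equal on each interval to the corresponding value of $\varphi_k$. The function $F_k(x)=\phi(x)^{-1}\int_{-\infty}^xg_k\phi$ is smooth and compactly supported, and $F_k'(x)-xF_k(x)=g_k(x)$. Thus the base kernel $\langle F_k(x),F_k(x')\rangle$ has Stein kernel $\langle g_k(x),g_k(x')\rangle$. The cores are those of the MMD example, and $\mathrm{KSD}_{k_0}=\rho$.

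**Gaussian and Laplace kernels.** Let $\eta=0$ and $M=100N^2$, and let $\delta>0$ be small. Choose unit vectors $v_{j,i}$ and $u_i$ in $\mathbb R^{(L+2)M}$, indexed by types $j$ and by $i\le M$. We require that distinct vectors $v_{j,i}$ and $v_{j',i'}$ have inner product $-\delta^{2\max\{j,j'\}}$, where $\delta^\infty=0$. All other distinct pairs are orthogonal. Such vectors exist for small $\delta$, because the Gram matrix is diagonally dominant.

Choose a vector $w$, with enough coordinates, such that $\|w\|_2\le\delta^{L+1}$ and $\|w\|_1=\delta^{-2}$. Set
$$X=(v_{J,I},\ \xi w),\qquad Y=(u_{I'},\ \xi'w),\qquad\zeta=\xi-\xi'.$$
Here $I,I'$ are uniform, $\xi\sim\mathrm{Bernoulli}(1/2+\rho)$ and $\xi'\sim\mathrm{Bernoulli}(1/2)$. These variables and $J$ are independent. Use the kernels
$$k_0(x,y)=e^{-\delta\|x-y\|_1},\qquad k(x,y)=e^{-\gamma_k\|x-y\|_2^2/2},\quad\gamma_k=\theta_k\delta^{-2l(k)-1}.$$

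With probability at least $0.99$, no index is repeated within either sample. As $\delta\to0$, the quantity $\gamma_k\delta^{2j}$ tends to $\infty$ for $j\le l(k)$, and to 0 otherwise. Also $\gamma_k\|w\|_2^2\to0$. Hence, for $i\ne j$,
$$h_{k_0}(Z_i,Z_j)\to2\zeta_i\zeta_j,\qquad e^{\gamma_k}h_k(Z_i,Z_j)\to-\mathbb 1\{J_i\le l(k)\}\,\mathbb 1\{J_j\le l(k)\},$$
and $\mathrm{MMD}_{k_0}\to\sqrt2\rho$.

Since $\eta=0$, the factor $e^{\gamma_k}$ does not change $T_k$. Moreover, $T_k$ is continuous in the core values, as an extended real number, wherever $(U_k,\sigma_k)\ne(0,0)$. This condition holds for every statistic bounded above. There are finitely many configurations of labels and signs, so the strict comparison with (13) persists for small $\delta$.

**Bounded $t$.** If $t<t_0$, use the same realisations with every feature a positive multiple of $\zeta$, and with $\rho=c/\sqrt N$. For part 2, take $X=\xi$ and $Y=\xi'$ on $\mathbb R$, with $\lambda_0=1$. When $\rho=0$, the observed and bootstrapped statistics are exchangeable, so the rejection probability is at most $\alpha$. By Pinsker's inequality, it is at most $\alpha+0.1<1/4$ when $\rho=c/\sqrt N$ with $c$ small. ∎

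### A.7 Proof of L2 separation (Proposition 6)

In this proof, constants may depend on $\alpha,\beta,s,d,M$, but not on $C_0$. Put $u=\log(K/\alpha)\asymp\log\log N$. Choose a kernel $k$ in the collection with bandwidth $\lambda\asymp(\sqrt u/N)^{2/(4s+d)}$, and let $\Delta=\mathrm{MMD}_k^2$.

The Fourier transform of this kernel is $(2\pi)^{d/2}\lambda^de^{-\lambda^2\|\xi\|^2/2}$. Restricting Plancherel's formula to $\|\xi\|\le1/\lambda$ gives, for $C_0$ large,
$$\Delta\gtrsim\lambda^d\big(\|p-q\|_{L^2}^2-\lambda^{2s}\big)\gtrsim C_0^2\lambda^{d+2s}.$$

The same formula gives $\|k*(p-q)\|_{L^2}^2\lesssim\lambda^d\Delta$. As the densities are bounded,
$$\mathbb E\big[\mathbb E[h_k(Z,Z')\mid Z]^2\big]\lesssim\lambda^d\Delta,\qquad\mathbb Eh_k^2\lesssim\lambda^d.$$
Put $V=\lambda^d\Delta+\lambda^d/N$. At $\varepsilon=\mathbf 1$, we obtain $\operatorname{var}(U_k)\lesssim V/N$ and $\mathbb E\sigma_k^2\lesssim V$. Also $\eta\lesssim V$, since $N^2\lambda^d\gtrsim u$.

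We have $u\lambda^d/N^2\asymp\lambda^{2d+4s}$, and $u/N\le\lambda^{2s}$ for large $N$. Therefore $uV/N\lesssim\Delta^2/C_0^2$. By the Chebyshev and Markov inequalities, with probability at least $1-\beta/2$,
$$T_k(\mathbf 1)\gtrsim\Delta/\sqrt V\gtrsim C_0\sqrt{u/N}.$$
For $C_0$ large, conclude using (3), case 2 of (11), and the last step of Appendix A.5. ∎
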